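# Conjunctive Queries over Trees: One Gadget for the Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the dichotomy of Gottlob, Koch and Schulz for conjunctive queries over labeled ordered trees. For each set of their seven axis relations, query evaluation is either in polynomial time or NP-complete already on a fixed tree. Unless P = NP, the tractable sets are exactly those with the $\underline{X}$-property for a common order. We derive all fourteen minimal hard cases from one gadget on a binary tree with 31 nodes and two labels, used either directly or after subdividing the edges. The gadget rests on the fact that three distinct nodes cannot lie in a two-element set. The only outside result used is the NP-completeness of positive not-all-equal 3SAT.

## 1. Introduction

A conjunctive query over a tree asks for nodes that have given labels and stand in given positional relations, called *axes*. Such queries are a basic model for searching XML documents and parse trees. Gottlob, Koch and Schulz [GKS06] determined how the cost of evaluating them depends on the available axes. Their set **Ax** of seven axes splits into three classes:

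$$
\begin{aligned}
\mathcal L&=\{\mathit{Child},\ \mathit{NextSibling},\ \mathit{NextSibling}^+,\ \mathit{NextSibling}^*\},\\
\mathcal D&=\{\mathit{Child}^+,\ \mathit{Child}^*\},\\
\mathcal F&=\{\mathit{Following}\}.
\end{aligned}
$$

Evaluation is tractable within a class, and NP-complete for each of the fourteen pairs of axes from different classes.

**Tractable cases.** The algorithmic half uses the $\underline{X}$-property of Gutjahr, Welzl and Woeginger [GWW92]. Up to reversing the order, this is the binary case of the max-closed constraints of Jeavons and Cooper [JC95]. Suitable orders for the three classes were identified in [GKS06].

**Hard cases.** Most of the work lies in the other half. Section 5 of [GKS06] proves it through seven theorems and a corollary. It reduces from one-in-three 3SAT with three different gadget trees and several modifications of them. The gadgets use chains of atoms of carefully chosen lengths, some supplied by a table of distances. Hardness for child and descendant, with the tree as part of the input, is attributed there to [MSB01].

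**Related work.** Koch [Koc06] surveys query processing on trees. Björklund, Martens and Schwentick [BMS11] study containment and satisfiability for the same axes. We know of no earlier simplification of the hardness proof in [GKS06].

### Contributions

We prove the dichotomy (Theorem 1.1 of [GKS06]), including its refinement to fixed trees without multiple labels.

**Theorem 1.1.** *Let $F\subseteq\mathbf{Ax}$.*

1. *Suppose that $F$ is contained in $\mathcal L$, $\mathcal D$ or $\mathcal F$. Then every tree has a total order for which all axes in $F$ have the $\underline{X}$-property. Evaluation of conjunctive queries over $F$ is in P, with both tree and query as input.*
2. *Otherwise, there is a fixed tree, with one label per node, on which evaluation of Boolean conjunctive queries over $F$ is NP-complete. This tree has no order as in (1).*

*Hence, unless P = NP, evaluation over $F$ is in P if and only if every tree has an order as in (1).*

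| | $\mathcal L$ | $\mathcal D$ | $\mathcal F$ |
|---|---|---|---|
| $\mathcal L$ | in P (4.1) | NP-complete (5.3) | NP-complete (5.2) |
| $\mathcal D$ | | in P (4.1) | NP-complete (5.2) |
| $\mathcal F$ | | | in P (4.1) |

*Table I. Complexity for two axes according to their classes, with theorem numbers.*

Part (1) is proved by the known argument, which we include for completeness. The simplification is in part (2).

- One query on one tree handles *Following* together with any of the six other axes. It is verified by the pigeonhole principle and involves no distances.
- One substitution in this query handles the remaining eight pairs. In particular, child and descendant need no reduction of their own.

Several ideas come from [GKS06]. These are placing two copies of a gadget under a common root, using the fact that a higher node has fewer nodes to its left and right, and expressing *Following* through descendant and sibling axes with the help of inserted nodes. What we add is the pigeonhole gadget, its combination with its mirror image, and the uniform treatment of the axes that results.

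Section 2 fixes notation, and Section 3 recalls the $\underline{X}$-property and its algorithm. Sections 4 and 5 prove parts (1) and (2). The separate results of [GKS06] on expressiveness and succinctness are not treated here.

## 2. Preliminaries

Trees are finite, rooted and ordered. A node may have any number of children and any set of labels, and the alphabet is not fixed. Labels are viewed as unary relations.

We write $\mathit{Child}(u,v)$ if $v$ is a child of $u$, and $\mathit{NextSibling}(u,v)$ if $v$ is the sibling immediately to the right of $u$. The superscripts $+$ and $*$ denote transitive and reflexive-transitive closure. We call *Child* and its two closures the *vertical* axes, and *NextSibling* and its two closures the *sibling* axes. The last axis is

$$
\mathit{Following}(x,y)\iff\exists u\,\exists v\ \ \mathit{Child}^*(u,x)\wedge \mathit{NextSibling}^+(u,v)\wedge \mathit{Child}^*(v,y).
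$$

When it holds, we say that $y$ *follows* $x$. It is a strict partial order, and it orders the leaves from left to right.

A *conjunctive query over $F$* is a conjunction of label atoms $L(x)$ and axis atoms $R(x,y)$ with $R\in F$, in which some variables are existentially quantified. It is *Boolean* if all of them are. A *satisfaction* is a map from the variables to the nodes that makes every atom true.

The *evaluation problem* asks whether a query holds in a tree at given values of its free variables. It is in NP, since a satisfaction can be guessed and checked. We write $|Q|$ for the size of a query $Q$. We write $\|\mathcal A\|$ for the size of a tree $\mathcal A$ with its labels and the axes in $F$ listed explicitly; these lists can be computed in polynomial time.

## 3. The $\underline{X}$-Property

**Definition 3.1** ([GWW92]). A binary relation $R$ has the *$\underline{X}$-property* for a total order $<$ if

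$$
R(a,b),\quad R(a',b'),\quad a<a',\quad b'<b \tag{1}
$$

together imply $R(a,b')$.

Equivalently, $R$ is closed under taking the coordinatewise minimum of two pairs. Indeed, unless two pairs cross as in (1), their minimum is one of them.

**Theorem 3.2** ([GWW92, GKS06]). *If all axes in $F$ have the $\underline{X}$-property for a common order on $\mathcal A$, then a conjunctive query $Q$ over $F$ can be evaluated on $\mathcal A$ in time $O(\|\mathcal A\|\cdot|Q|)$.*

*Proof.* For each variable $x$, let $\Theta(x)$ be the set of nodes that satisfy its label atoms. If $x$ is free, intersect this set with its given value. Then apply the following rule as long as it changes something: for an atom $R(x,y)$, delete from $\Theta(x)$ the nodes with no $R$-successor in $\Theta(y)$, and from $\Theta(y)$ the nodes with no $R$-predecessor in $\Theta(x)$.

No value used by a satisfaction is ever deleted. So the answer is no if some set ends up empty.

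Otherwise the map $x\mapsto\min\Theta(x)$ is a satisfaction. To see this, take an atom $R(x,y)$ and put $a=\min\Theta(x)$ and $b=\min\Theta(y)$. There are $b'\in\Theta(y)$ and $a'\in\Theta(x)$ with $R(a,b')$ and $R(a',b)$. The minimum of these two pairs is $(a,b)$, so $R(a,b)$ holds.

For the time bound, keep counters of the remaining successors and predecessors for each atom and node, and queue a deletion when a counter is zero [MH86]. Each pair of an axis is then handled a constant number of times per atom. ∎

## 4. Polynomial-Time Results

**Theorem 4.1** ([GKS06]). *On every tree, the $\underline{X}$-property holds for the axes of $\mathcal D$ in pre-order, for Following in post-order, and for the axes of $\mathcal L$ in breadth-first left-to-right order.*

*Proof.* Assume (1) for the axis $R$ and the order in question.

*Class $\mathcal D$.* Here $a<a'\le b'<b$. The subtree rooted at $a$ is an interval of the pre-order and contains $a$ and $b$. Hence $b'$ is a proper descendant of $a$.

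*Class $\mathcal F$.* The node $b'$ follows exactly those nodes that come before its whole subtree in post-order. They form an initial segment of the order. This segment contains $a'$, and therefore $a$.

*Class $\mathcal L$.* If $R=\mathit{Child}$, then (1) cannot occur, because the children of $a$ come before those of $a'$. If $R$ is a sibling axis, then $a<a'\le b'<b$. The children of a node form an interval of the order, so $b'$ is a sibling strictly between $a$ and $b$. This is impossible for *NextSibling*, and it gives $R(a,b')$ for the two closures. ∎

Theorems 3.2 and 4.1 prove part (1) of Theorem 1.1.

## 5. NP-Hardness Results

We reduce from *positive not-all-equal 3SAT*, which is NP-complete [Lov73, Sch78]. An instance is a list of triples of variables, with repetitions allowed. The question is whether the variables can be colored with two colors so that every triple contains both colors.

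Let $K$ be the tree of Figure 1. Its leftmost path $s_5,\dots,s_0$ is the *spine*. For $i=1,3,5$, the right child of $s_i$ is a leaf $a_i$. For $i=2,4$, it is a node $c_i$ whose children are the leaves $b_i$ and $a_i$, in this order. The nodes $a_1,\dots,a_5$ have label $A$, and all other nodes have label $B$.

```
                      s5
                     /  \
                   s4    a5
                  /  \
                s3    c4
               /  \   / \
             s2   a3 b4  a4
            /  \
          s1    c2
         /  \   / \
       s0   a1 b2  a2
```

*Figure 1. The tree $K$.*

The data tree $T$ has a root labeled $B$, whose right subtree is $K$ and whose left subtree is the mirror image $\bar K$ of $K$. It has 31 nodes. The two colors will be represented by the leaf $t=s_0$ of $K$ and its mirror image $\bar t$ in $\bar K$.

Fix any axis $R\ne\mathit{Following}$. Let $C(y_1,y_2,y_3)$ be the following query, in which the $x_k$ and $z_k$ are existentially quantified:

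$$
\begin{gathered}
\mathit{Following}(x_1,x_2)\wedge\mathit{Following}(x_2,x_3)\ \wedge\\
\bigwedge_{k=1}^{3}\Big(B(y_k)\wedge\mathit{Following}(y_k,z_k)\wedge B(z_k)\wedge R(z_k,x_k)\wedge A(x_k)\Big).
\end{gathered}
$$

**Lemma 5.1.** *In the tree $T$:*

*(a) if $C(y_1,y_2,y_3)$ holds, then some $y_k$ lies in $\bar K$;*

*(b) $C$ holds for every triple in $\{t,\bar t\}^3$ other than $(t,t,t)$.*

*Proof.* (a) Take a satisfaction with no $y_k$ in $\bar K$. Nothing follows the root, so every $y_k$ lies in $K$. Since $z_k$ follows $y_k$, it lies in $K$ and off the spine. It has label $B$, so it is $b_i$ or $c_i$ for some $i\in\{2,4\}$.

From these two nodes, a vertical or sibling axis leads only into $\{a_i,b_i,c_i\}$. As $x_k$ has label $A$, we get $x_k\in\{a_2,a_4\}$ for all three $k$. But the first two atoms make $x_1,x_2,x_3$ pairwise distinct, a contradiction.

(b) Choose $j$ with $y_j=\bar t$, and put

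$$
(x_1,x_2,x_3)=
\begin{cases}
(a_1,a_2,a_4)&\text{if } j=1,\\
(a_2,a_3,a_4)&\text{if } j=2,\\
(a_2,a_4,a_5)&\text{if } j=3.
\end{cases}
$$

These leaves are in left-to-right order. Let $z_k$ be the parent of $x_k$ if $R$ is vertical, and the left sibling of $x_k$ otherwise. Then all label atoms and $R$-atoms hold. Every $z_k$ lies in $K$ and so follows $\bar t$. For $k\ne j$, the node $z_k$ is one of $b_2,c_2,b_4,c_4$, so it also follows $t$. Thus $z_k$ follows $y_k$ for every $k$. ∎

**Theorem 5.2.** *For every axis $R\neq\mathit{Following}$, evaluation of Boolean conjunctive queries over $\{R,\mathit{Following}\}$ on $T$ is NP-complete.*

*Proof.* The left-right reflection of $T$ exchanges $K$ with $\bar K$ and $t$ with $\bar t$. It preserves the labels and the vertical axes, and it reverses *Following* and the sibling axes. Obtain $\bar C$ from $C$ by swapping the arguments of every *Following* atom and every sibling atom. Then Lemma 5.1 holds for $\bar C$ with the two sides exchanged. Hence the query

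$$
N(y_1,y_2,y_3)=C(y_1,y_2,y_3)\wedge\bar C(y_1,y_2,y_3)
$$

has two properties:

- **(N1)** Every triple that satisfies $N$ meets both $K$ and $\bar K$.
- **(N2)** Every nonconstant triple over $\{t,\bar t\}$ satisfies $N$.

Given an instance of positive not-all-equal 3SAT, form the conjunction of $N(u,v,w)$ over its triples $(u,v,w)$. Use fresh auxiliary variables in each copy, and quantify all variables existentially. This takes polynomial time.

By (N2), a valid coloring with the colors $t$ and $\bar t$ extends to a satisfaction. Conversely, given a satisfaction, color each variable according to whether its value lies in $K$. By (N1), this coloring is valid. ∎

For the remaining pairs, let $T'$ be obtained from $T$ by inserting a new node into every edge. The new node has label *Left* if the edge led to a left child, and label *Right* otherwise. The *old* nodes, those of $T$, keep their labels.

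**Theorem 5.3.** *For all $D\in\mathcal D$ and $S\in\mathcal L$, evaluation of Boolean conjunctive queries over $\{D,S\}$ on $T'$ is NP-complete.*

*Proof.* Let $\mathit{Sib}(u,v)$ stand for $S(u,v)$ if $S$ is a sibling axis, and for $\exists p\,(\mathit{Child}(p,u)\wedge\mathit{Child}(p,v))$ if $S=\mathit{Child}$. Define

$$
\Phi(x,y)=\exists u\,\exists v\ \ \mathit{Left}(u)\wedge\mathit{Right}(v)\wedge\mathit{Sib}(u,v)\wedge D(u,x)\wedge D(v,y).
$$

For every choice of $S$, the first three conjuncts say that $u$ and $v$ are the left and right child in $T'$ of one old node. So for old nodes $x$ and $y$, the formula $\Phi(x,y)$ says that some node of $T$ has $x$ in its left subtree and $y$ in its right subtree. Since $T$ is binary, this is exactly $\mathit{Following}(x,y)$ in $T$. Also, $D$ relates the same pairs of old nodes in both trees.

Take the query $N$ for $R=D$, and obtain $N'$ by replacing every *Following* atom with $\Phi$. Each variable of $N$ is required to have label $A$ or $B$, so it can be mapped only to old nodes. Therefore $N'$ defines on $T'$ the same ternary relation as $N$ does on $T$. In particular, it satisfies (N1) and (N2), and the reduction of Theorem 5.2 works with $N'$ in place of $N$. ∎

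*Proof of Theorem 1.1(2).* The set $F$ contains axes from two different classes. If one of them is *Following*, Theorem 5.2 gives NP-completeness on $T$. Otherwise Theorem 5.3 gives it on $T'$.

In either case, some query over $F$ satisfies (N1) and (N2) on the tree in question. Suppose that all axes in $F$ had the $\underline{X}$-property for one order on that tree. Then the pointwise minimum of two satisfactions would be a satisfaction, since both axes and labels would be closed under minimum. Write $\{t,\bar t\}=\{u,v\}$ with $u<v$. By (N2), the query holds for $(u,u,v)$ and $(v,u,u)$. It would then hold for $(u,u,u)$, contrary to (N1). ∎
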